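# One-shot expurgation for fully quantum channels with many senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that entanglement transmission codes for quantum multiple access and interference channels can be expurgated. For any finite dimensional channel with $k$ senders, a code with error $\epsilon$ on maximally entangled inputs has a subcode with error at most $\epsilon+\delta$ on every input. Each sender gives up $O(\log(k/\delta))$ qubits, whatever the sizes of the messages, and no shared or private randomness is added. The classical analogue is false, even if private randomness is allowed. For small $\delta$, an explicit channel shows that the order of our loss is optimal. For a fixed number of senders with long messages of equal length, we also find the optimal worst-case error for given losses, up to a constant factor. Our main tool is a dimension-free inequality: every bounded observable on a tensor product is nearly scalar on a random product of subspaces of small constant relative dimension.

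## 1. Introduction

A code can be judged by its error on a random message or on the worst message. For a classical channel with one sender the choice hardly matters. Discarding the worse half of the codewords, a step called *expurgation*, turns average error $\epsilon$ into maximal error $2\epsilon$.

Expurgation fails for the multiple access channel (MAC), where Alice and Bob send independent messages to Charlie. The bad message pairs form a sparse matrix, and the senders can only delete rows and columns. A sparse matrix need not contain a large empty rectangle. Dueck [Due] showed that, with deterministic encoders, the capacity region for maximal error can be strictly smaller than that for average error. Randomised encoders close this gap in the asymptotic iid setting [Cai].

For quantum messages, the average criterion is *entanglement transmission* and the worst-case criterion is *strong subspace transmission*. With one sender they are equivalent up to one qubit and a constant factor in the error [BKN, KW]. For the quantum MAC (QMAC), Yard, Devetak and Hayden [YDH] proved their asymptotic equivalence with the help of random coins shared between the senders and the receiver.

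Chakraborty, Nema and Sen [CNS] began the one-shot study of the unassisted QMAC and quantum interference channel (QIC). Their QMAC inner bound was improved in [CW, Sen]. All these bounds concern entanglement transmission. To reach the worst-case criterion, [CNS] invoke expurgation for one sender and public coins for two. With a single channel use, however, the cost of the coins cannot be amortised. We therefore ask: *without public coins, how many qubits must each sender give up to make a one-shot code work on all inputs?*

The answer does not depend on the size of the code, and it is enough to pass to subspaces.

1. **Expurgation (Theorem 6.2).** Every $k$-sender code with average error $\epsilon$ has a subcode with worst-case error at most $\epsilon+\delta$, in which each sender loses $O(\log(k/\delta))$ qubits. The guarantee covers inputs entangled across the senders, so it controls the diamond norm. It applies to the codes of [CNS, CW, Sen], with or without entanglement assistance.

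2. **Optimality (Theorem 7.1).** For $k\ge2$ and small $\epsilon=\delta$, there is a QMAC on which some sender must lose $\frac14\log(k/\delta)-O(1)$ qubits. This holds even if the code is replaced by an arbitrary unassisted code.

3. **The trade-off (Theorems 6.3 and 7.1).** Fix $k\geq2$. Let each sender start with $n\ge8\log(k^2/\epsilon)$ qubits and give up $\ell_i$ of them, where $1\le\ell_i\le n/8$. The worst-case error that can be guaranteed has order
$$\epsilon+\max_{i\ne j}4^{-\ell_i-\ell_j}.$$
For subcodes, the base $4$ becomes $2$. Thus two senders who want to keep an error of order $\epsilon$ pay $\frac12\log(1/\epsilon)\pm O(1)$ qubits in total, or $\log(1/\epsilon)\pm O(1)$ with a subcode.

It follows that Dueck's gap does not occur for quantum messages, even with isometric encoders (Theorem 8.1). The table shows the contrast for two senders who start with $n$ bits or qubits each and lose equal amounts, at small constant errors. The classical rows are proved in the appendix.

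| Messages and encoders | Loss per sender |
|---|---|
| Classical, deterministic | at least $n-\log n-O(1)$ for some channels |
| Classical, privately randomised | at least $\frac12\log n-O(1)$ for some channels |
| Quantum, subcode | $O(1)$ for every channel |

Our proof bounds the error by an observable and compresses that observable to random subspaces. The noncommutative Khintchine inequality and its iterates [HP, BLNH] control such compressions up to logarithms of the dimension. They would give a loss that grows with the code. When one factor $A$ of $A\otimes B$ is compressed, we replace the logarithm by the ratio $\log(|A||B|)/\log|A|$. The gain comes from a monogamy property of partial transposes. A stopping argument then combines the senders at a cost polynomial in $k$.

**Related works.** The closest earlier attempt is by Demianowicz and Horodecki [DH, Appendix A], who remove bad vectors one sender at a time. They conclude that removing a fraction $\alpha_i$ of each message space increases the infidelity by a factor of at most $1/\prod_i\alpha_i$. This estimate does not hold in general (Remark 7.4), because the vectors to be removed for one sender depend on the states of the others. For maximally entangled sources, Theorem 6.2 gives the capacity equivalence that they deduce from it.

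On the random matrix side, the strong inequalities of [BLNH] remove the logarithm when a further parameter is small. Collins and Yuan [CY] estimate moments with a random unitary on one tensor factor when the other factor is much smaller. They note that the swap operator causes difficulty at equal dimensions. Our inequality for product subspaces needs no hypothesis on the observable beyond a norm bound, and none on the ratios of the dimensions.

## 2. Organisation of the Paper

Section 3 fixes notation. Section 4 defines the error criteria and reduces expurgation to a statement about one operator. Section 5 treats the compression of one tensor factor, and Section 6 treats all senders together. Section 7 proves the converse, and Section 8 gives the asymptotic iid consequence.

## 3. Preliminaries

### 3.1 Notation

All systems are finite dimensional, and $|A|$ is the dimension of $A$. We write $\|\cdot\|$ for the operator norm, $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled state. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\log$ has base $2$. The letters $C,c$ denote positive absolute constants that may change between lines. Identity factors are often omitted.

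For $X=\sum_{x,y}|x\rangle\langle y|\otimes X_{xy}$ on $A\otimes B$, the *normalised* partial trace and partial transpose are
$$\tau_AX=\frac1{|A|}\sum_xX_{xx},\qquad \Gamma_AX=\frac1{|A|}\sum_{x,y}|y\rangle\langle x|\otimes X_{xy}.$$
Both preserve Hermiticity. The full normalised trace is $\tau$. For a system $A_i$ we write $\tau_i$ and $\Gamma_i$.

### 3.2 Useful Facts

**Fact 3.1.** *The maps $\tau_A$ and $\Gamma_A$ do not increase the norm of an operator $X$ on $A\otimes B$. Moreover,*
$$\|\Gamma_AX\|\le\frac{|B|}{|A|}\|X\|,\qquad\text{and}\qquad \|\Gamma_AX\|\le\|\tau_AX\|\ \text{ if }X\ge0.$$

*Proof.* The maps $\Psi_\pm(Z)=\tau(Z)\mathbb 1\pm Z^T/|A|$ on $A$ are completely positive, since their Choi matrices are proportional to $\mathbb 1\pm\mathrm{Swap}$. This gives the last claim. Their completely bounded norms are $\|\Psi_\pm(\mathbb 1)\|=1\pm1/|A|$, so $(\Psi_+\pm\Psi_-)/2$ are complete contractions. Finally, full transposition preserves the norm, so $|A|\,\|\Gamma_AX\|=|B|\,\|\Gamma_BX\|$. ∎

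The next fact is the standard Fock space form of Wick's theorem.

**Fact 3.2.** *Let $a_u,b_u$ be bosonic annihilation operators for distinct modes, with $u$ in a finite set. The operators $a_u+b_u^\dagger$ and their adjoints commute. Their joint moments in the vacuum $\Omega$ are those of independent standard complex Gaussians. The sector with $\nu$ particles of type $b$ is a symmetric tensor power, on which $b_v^\dagger b_u$ acts as $\sum_{l=1}^\nu(|v\rangle\langle u|)_l$. The same holds for type $a$.*

## 4. Error Criteria: Definitions and Previous Work

Consider a channel with $k$ senders and any number of receivers. Sender $i$ has a message system $A_i$, addressed to one receiver. A code consists of an encoding channel for each sender and a decoding channel for each receiver. It may use pre-shared entanglement or randomness, and it is *unassisted* if it uses neither. Let $\Lambda$ be the resulting end-to-end channel on $A_1\cdots A_k$.

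**Definition 4.1 [Errors].** For a pure state $\psi^{A_1\cdots A_kR}$, put $e(\psi)=1-F(\psi,\Lambda(\psi))$. Define
$$e_{\rm av}=e\Big(\bigotimes_i\Phi^{A_iR_i}\Big),\qquad e_{\rm prod}=\sup_{\psi_1,\dots,\psi_k} e\Big(\bigotimes_i\psi_i^{A_iR_i}\Big),\qquad e_{\max}=\sup_\psi e(\psi).$$

The first two are the entanglement transmission and strong subspace transmission errors of [CNS]. Clearly $e_{\rm av}\le e_{\rm prod}\le e_{\max}$, and $\frac12\|\Lambda-\mathrm{id}\|_\diamond\le\sqrt{2e_{\max}}$. We prove upper bounds on $e_{\max}$ and lower bounds on $e_{\rm prod}$. With public coins, twirling each message by a random generalised Pauli operator makes all three errors equal.

**Definition 4.2 [Subcodes and Padded Codes].** Fix isometries $V_i:M_i\otimes K_i\to A_i$. In the corresponding *padded code*, sender $i$ applies
$$\mathcal V_i(\rho)=V_i(\rho\otimes\pi^{K_i})V_i^\dagger$$
to her new message $M_i$ and then uses the old encoder. After the old decoder, the receiver applies a channel that inverts $V_i$ on its range, and discards $K_i$. The *loss* of sender $i$ is $\log|A_i|-\log|M_i|$. If every $K_i$ is one dimensional, we call the result a *subcode*.

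The adjoint map is $\mathcal V_i^\dagger(X)=\tau_{K_i}(V_i^\dagger XV_i)$. If a code has isometric encoders, so do its subcodes.

**Lemma 4.3 [Error Operator].** *Every code has an operator $T$ on $A_1\cdots A_k$, with $0\le T\le2$ and $\tau(T)=e_{\rm av}$, such that each of its padded codes satisfies*
$$e_{\max}\le\|(\mathcal V_1^\dagger\otimes\dots\otimes\mathcal V_k^\dagger)(T)\|.$$

*Proof.* Let $U$ be a Stinespring isometry of $\Lambda$. Then $F(\psi,\Lambda(\psi))$ is the norm of the environment vector $\langle\psi|U|\psi\rangle$. Choose a unit environment vector $|\eta\rangle$ with $\langle\eta|\langle\Phi|U|\Phi\rangle=1-e_{\rm av}$. Put $L=\langle\eta|U$ and $T=\mathbb 1-(L+L^\dagger)/2$. Since $L$ is a contraction, $0\le T\le2$. Also $\tau(T)=e_{\rm av}$, and $e(\psi)\le\langle\psi|T|\psi\rangle$ for all $\psi$.

Given an input $\psi$ to the padded code, let $\psi'$ be the state obtained by appending purified pads and applying the $V_i$. By monotonicity of the fidelity, the new error on $\psi$ is at most the old error on $\psi'$. The latter is at most $\langle\psi'|T|\psi'\rangle=\langle\psi|(\bigotimes_i\mathcal V_i^\dagger)(T)|\psi\rangle$. ∎

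## 5. Quantum Expurgation I

We first let one sender, holding $A$, pass to a random subspace. The system $B$ stands for all the other senders.

**Proposition 5.1.** *Let $X$ be Hermitian on $A\otimes B$, with $d=|A|\ge2$. Let $V:M\otimes K\to A$ be a Haar random isometry, and put*
$$\alpha=\frac{|M|}{|K|d},\qquad r=\frac{\ln(d|B|)}{\ln d}.$$
*Then*
$$\mathbb E\|\mathcal V^\dagger(X)-\tau_AX\|\le C(\sqrt\alpha+rd^{-1/4})\|X\|+Cr\|\Gamma_AX\|.\tag{1}$$
*If $X\ge0$, then also*
$$\mathbb E\|\mathcal V^\dagger(X)-\tau_AX\|\le C(\alpha+rd^{-1/4})\|X\|+Cr\|\tau_AX\|.\tag{2}$$

The factor $r$ in the last terms is necessary. Take $B=A^{\otimes(r-1)}$ and let $X$ project onto the symmetric subspace of $A^{\otimes r}$. Then $\|\tau_AX\|=(d+r-1)/(rd)$, which tends to $1/r$ as $d\to\infty$. Yet $\|V^\dagger XV\|=1$ for every isometry $V$.

### 5.1 Tools for Expurgation: Monogamy and Gaussian Compressions

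The first lemma says that partial transposes coupling many copies of $A$ to the same $B$ cannot add up coherently.

**Lemma 5.2 [Monogamy].** *Let $X$ be a Hermitian contraction on $A\otimes B$, with $d=|A|\ge2$. Let $\nu\le p$ be positive integers with $p\ge\ln|B|$. On $A^{\otimes\nu}\otimes B$, let $H_l$ be $\Gamma_AX$ acting on $B$ and the $l$-th copy of $A$. For any Hermitian contractions $S_1,\dots,S_\nu$ on a further space,*
$$\Big\|\sum_{l=1}^\nu S_l\otimes H_l\Big\|\le\frac{5p}{\ln d}\,h,\qquad\text{where } h=\max\{\|\Gamma_AX\|,d^{-1/4}\}.$$

*Proof.* Consider a word $H_w=H_{w_p}\cdots H_{w_1}$ with exactly $t$ distinct letters, say $1,\dots,t$. We claim that
$$\|H_w\|\le\sqrt{|B|}\;h^{p-t}d^{-t/2}.\tag{3}$$

Let $A'$ be a copy of $A$, and define $W:B\to A'AB$ by
$$W=d^{-1/2}\sum_{x,y}|x\rangle^{A'}|y\rangle^A\otimes X_{xy}.$$
Then $W^\dagger W=\tau_A(X^2)\le\mathbb 1$, and
$$(\Gamma_AX)(|x\rangle\otimes\mathbb 1^B)=d^{-1/2}\langle x|^{A'}W.$$

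In $H_w$, replace the rightmost occurrence of each $H_l$ by a copy of $W$ with its own system $A'_l$. This gives an operator $Z:B\to(A'A)^{\otimes t}\otimes B$ with $\|Z\|\le h^{p-t}$. Copy $l$ of $A$ is untouched before that occurrence, and $A_l'$ is untouched after it. Hence, for every $x\in[d]^t$,
$$H_w(|x\rangle\otimes\mathbb 1^B)=d^{-t/2}\langle x|^{A_1'\cdots A_t'}Z.$$

By linearity, $\|H_w|\phi\rangle|\chi\rangle\|\le d^{-t/2}h^{p-t}$ for all unit vectors $\phi\in A^{\otimes t}$ and $\chi\in B$. The Schmidt coefficients of a unit vector in $A^{\otimes t}\otimes B$ sum to at most $\sqrt{|B|}$. This proves (3).

Since $h\ge d^{-1/4}$, the right side of (3) is at most $\sqrt{|B|}\,h^pd^{-t/4}$. At most $\binom\nu t t^p$ words have $t$ distinct letters. The operator $\Sigma=\sum_lS_l\otimes H_l$ is Hermitian, so
$$\|\Sigma\|^p=\|\Sigma^p\|\le\sqrt{|B|}\,h^p\sum_t\binom\nu t t^pd^{-t/4}\le e^{p/2}h^p\,2^p\Big(\frac{4p}{e\ln d}\Big)^p.$$
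The last step maximises $t^pd^{-t/4}$ over $t>0$. Take $p$-th roots and use $8/\sqrt e<5$. ∎

**Lemma 5.3 [Gaussian Compression].** *Let $X,d,r$ be as in Proposition 5.1. Let $G$ be a $d\times m$ matrix, $m\le d$, of independent centred complex Gaussians of variance $1/d$. Then (1) and (2) hold with $G^\dagger XG$ in place of $\mathcal V^\dagger(X)$ and with $\alpha=m/d$.*

*Proof.* Assume $\|X\|\le1$. Put $Y=G^\dagger XG-\tau_AX$, $q=\lceil\ln(d|B|)\rceil$ and $p=2q$. Then $p\le Cr\ln d$. By Fact 3.2, we may compute moments by replacing $G$ with $P+N$, where
$$P=d^{-1/2}\sum_{x,j}|x\rangle\langle j|\otimes b_{xj}^\dagger,\qquad N=d^{-1/2}\sum_{x,j}|x\rangle\langle j|\otimes a_{xj}.$$
This replaces $Y$ with
$$\hat Y=(P^\dagger XP-\tau_AX)+P^\dagger XN+N^\dagger XP+N^\dagger XN.$$

Let $y$ be the norm of $\hat Y$ on vectors with at most $p-2$ particles. Each application of $\hat Y$ adds at most two particles. Summing over an orthonormal basis $\{v\}$ of $\mathbb C^m\otimes B$ gives
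$$\mathbb E\operatorname{Tr}Y^{2q}=\sum_v\|\hat Y^q(v\otimes\Omega)\|^2\le m|B|\,y^{2q}.$$
Hence $\mathbb E\|Y\|\le\sqrt e\,y$, and it remains to bound $y$.

The commutation relations give
$$P^\dagger XP-\tau_AX=\frac1d\sum_{x,x',j,j'}|j\rangle\langle j'|\otimes X_{xx'}\otimes b_{x'j'}^\dagger b_{xj}.$$
On the sector with $\nu$ particles of type $b$, this is a restriction of $\sum_{l\le\nu}S_l\otimes H_l$. Here $S_l$ swaps $\mathbb C^m$ with the $\mathbb C^m$ factor of particle $l$, and $H_l$ is as in Lemma 5.2. For $\nu\le p$ its norm is therefore at most
$$\mu:=\frac{5ph}{\ln d}\le Cr\big(\|\Gamma_AX\|+d^{-1/4}\big).$$

Similarly, on $\nu$ particles of the relevant type, each of $P^\dagger P-\mathbb 1$ and $NN^\dagger-(m/d)\mathbb 1$ is $1/d$ times a sum of $\nu$ swaps. So, on vectors with at most $p$ particles, $P$ and $P^\dagger$ have norm at most $\sqrt{1+p/d}$, while $N$ and $N^\dagger$ have norm at most $\sqrt{(m+p)/d}$. Consequently
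$$y\le\mu+2\sqrt{\Big(1+\frac pd\Big)\frac{m+p}d}+\frac{m+p}d\le\mu+C\Big(\sqrt{\frac md}+\sqrt{\frac pd}+\frac pd\Big).$$
Since $p/d\le Crd^{-1/2}$, this proves (1).

If $X\ge0$, then $\|X^{1/2}P\|^2\le\|\tau_AX\|+\mu$ on vectors with at most $p$ particles. Each cross term then has norm at most $\sqrt{(\|\tau_AX\|+\mu)(m+p)/d}$. Thus
$$y\le2\mu+\|\tau_AX\|+2(m+p)/d,$$
and (2) follows from $\|\Gamma_AX\|\le\|\tau_AX\|$. ∎

### 5.2 Proof of Proposition 5.1

We compare Haar and Gaussian matrices through the polar decomposition, in the manner of [MP]. Let $G_0=UQ$ be the polar decomposition of a $d\times d$ Gaussian matrix with entries of variance $1/d$. Then $U$ is Haar distributed and independent of $Q$.

The map $Z\mapsto\mathbb E[QZQ]$ is unital and unitarily covariant, so it equals $aZ+(1-a)\tau(Z)\mathbb 1$ for some real $a$. Apply it to half of $\Phi$ and take the overlap with $\Phi$. By Jensen's and Hölder's inequalities,
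$$a+\frac{1-a}{d^2}=\mathbb E(\tau Q)^2\ge\frac{(\mathbb E\,\tau(Q^2))^3}{\mathbb E\,\tau(Q^4)}=\frac12.$$
Hence $a\ge1/3$. Since $\tau_A(U^\dagger XU)=\tau_AX$,
$$\mathbb E[G_0^\dagger XG_0-\tau_AX\mid U]=a\,(U^\dagger XU-\tau_AX).$$

Compress both sides to a fixed copy of $M\otimes K$ in $A$, and apply $\tau_K$. Jensen's inequality gives
$$\mathbb E\|\mathcal V^\dagger(X)-\tau_AX\|\le3\,\mathbb E\Big\|\frac1{|K|}\sum_{s=1}^{|K|}G_s^\dagger XG_s-\tau_AX\Big\|,$$
where the $G_s$ are disjoint $d\times|M|$ blocks of $G_0$.

The average on the right equals $G^\dagger(\mathbb 1^K\otimes X)G$, where $G=|K|^{-1/2}\sum_s|s\rangle\otimes G_s$. Apply Lemma 5.3 with $K\otimes A$ in place of $A$. This leaves the partial trace unchanged, and it does not increase $r$, $d^{-1/4}$ or the norm of the normalised partial transpose. ∎

## 6. Quantum Expurgation II

### 6.1 Messages of Arbitrary Sizes

The term $\|\Gamma_AX\|$ in (1) cannot be dropped. The swap on $A\otimes A$ has a tiny normalised partial trace, but it keeps norm one when only one factor is compressed. This obstruction disappears when every sender compresses.

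**Proposition 6.1.** *Let $X$ be a Hermitian contraction on $A_1\otimes\dots\otimes A_k$, and let $0<\alpha\le1/2$. Let $V_i:M_i\to A_i$ be independent Haar random isometries with $1\le|M_i|\le\alpha|A_i|$. Then $V=\bigotimes_iV_i$ satisfies*
$$\mathbb E\|V^\dagger XV-\tau(X)\mathbb 1\|\le Ck^7\alpha^{1/4}.$$

This implies our main theorem.

**Theorem 6.2 [Expurgation].** *Let $0<\delta\le1/2$. Every $k$-sender code with $e_{\rm av}\le\epsilon$ has a subcode with $e_{\max}\le\epsilon+\delta$ in which each sender loses at most*
$$28\log k+4\log(1/\delta)+C$$
*qubits.*

*Proof.* Let $T$ be the error operator. Put $\alpha=(\delta/(Ck^7))^4$, where $C\geq1$ is the constant of Proposition 6.1.

Restrict each sender with $|A_i|<1/\alpha$ to a single basis vector. By averaging, these vectors can be chosen so that the compressed operator $T'$ has $\tau(T')\le\epsilon$. For the remaining senders, if any, put $|M_i|=\lfloor\alpha|A_i|\rfloor$ and apply Proposition 6.1 to the contraction $T'-\mathbb 1$. Some choice of isometries gives $\|V^\dagger T'V\|\le\epsilon+\delta$.

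Every loss is at most $\log(2/\alpha)$, and Lemma 4.3 completes the proof. ∎

### 6.2 Proof of Proposition 6.1

Put $d_i=|A_i|$, and order the systems so that $d_1\ge\dots\ge d_k$. Put $\beta=\alpha^{1/4}$. Then $d_i^{-1/4}\le\beta$ and $\sqrt{|M_i|/d_i}\le\beta$ for all $i$.

**Centring.** We begin with a decomposition into mean-zero terms, similar to those used for decoupling in [CW, Sen]:
$$X-\tau(X)\mathbb 1=\sum_{i=1}^kX_i,\qquad X_i=\tau_1\cdots\tau_{i-1}X-\tau_1\cdots\tau_iX.$$
The operator $X_i$ acts on $A_i\cdots A_k$, has norm at most $2$, and satisfies $\tau_iX_i=0$. It therefore suffices to prove
$$\mathbb E\|V^\dagger XV\|\le Ck^6\beta\qquad\text{when }\tau_1X=0.\tag{4}$$

**Small systems.** Let $s$ be the last index with $d_s\ge d_1^{1/(2k)}$. The later systems have total dimension $D\le\sqrt{d_1}$. We leave them uncompressed, which can only increase the norm.

Let $j\le s$, and let $Z$ be Hermitian on $A_j\otimes B$ with $d_j|B|\le d_1^k$. Then $r\le2k^2$ in Proposition 5.1. So, for some $\kappa=Ck^2\ge1$,
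$$\mathbb E\|V_j^\dagger ZV_j\|\le\|\tau_jZ\|+\kappa\beta\|Z\|+\kappa\|\Gamma_jZ\|.\tag{5}$$

**Expansion.** A *path* is a string $\sigma\in\{\tau,\mathrm{id},\Gamma\}^j$ with $0\le j\le s$. Let $X_\sigma$ be the result of applying $\sigma_i$ to the factor $A_i$ of $X$ for each $i\le j$. Let $f(\sigma)$ be the expected norm of $X_\sigma$ after compression by $V_{j+1},\dots,V_s$. Fact 3.1 gives $f(\sigma)\le1$, and the left side of (4) is at most $f(\emptyset)$.

For $j<s$, condition on $V_{j+2},\dots,V_s$ and apply (5) to $V_{j+1}$. Maps on different factors commute, so
$$f(\sigma)\le f(\sigma,\tau)+\kappa\beta f(\sigma,\mathrm{id})+\kappa f(\sigma,\Gamma).\tag{6}$$

Let $I$ and $J$ be the sets of positions of $\mathrm{id}$ and $\Gamma$ in a path. Expand $f(\emptyset)$ repeatedly by (6), discarding the path $(\tau)$ because $\tau_1X=0$. Stop a path as soon as $|I|\ge\max\{1,|J|\}$, or when it reaches length $s$.

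A stopped path is determined by $(I,J)$, and it contributes $\kappa^{|I|+|J|}\beta^{|I|}f(\sigma)$. We claim that
$$\kappa^{|I|+|J|}\beta^{|I|}f(\sigma)\le(\kappa^2\beta)^u,\qquad\text{where }u=\max\{|I|,|J|\}\ge1.\tag{7}$$
If $|I|\ge|J|$, this follows from $f\le1$.

Otherwise the path has length $s$ and starts with $\Gamma$. Every nonempty prefix contains more symbols $\Gamma$ than symbols $\mathrm{id}$. Write $J=\{1=j_0<j_1<\cdots\}$ and $I=\{i_1<i_2<\cdots\}$. Then $j_v<i_v$, and hence $d_{i_v}\le d_{j_v}$, for $1\le v\le|I|$.

The operator $X_\sigma$ is the normalised partial transpose, on the systems in $J$, of a contraction. The other systems of that contraction have total dimension $D\prod_{i\in I}d_i$. Fact 3.1 gives
$$f(\sigma)\le\frac{D\prod_{i\in I}d_i}{\prod_{j\in J}d_j}\le d_1^{-1/2}\prod_{v=|I|+1}^{|J|-1}d_{j_v}^{-1}\le\beta^{|J|-|I|}.$$
This proves (7).

**Summation.** At most $(k+1)^{2u}$ pairs $(I,J)$ have a given value of $u$. With $z=(k+1)^2\kappa^2\beta$, we obtain $f(\emptyset)\le\sum_{u\ge1}z^u$. This is at most $2z$ if $z\le1/2$. Otherwise $f(\emptyset)\le1\le2z$. In both cases (4) follows. ∎

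### 6.3 Messages of Equal Size

If we allow the error to grow by a constant factor, we can obtain the optimal exponents.

**Theorem 6.3.** *Consider a code for $k\ge2$ senders with $n$ qubits each and $e_{\rm av}\le\epsilon$. Let $1\le\ell_i\le n/8$ be integers, and put $\theta=\max_{i\ne j}2^{-\ell_i-\ell_j}$. With losses $\ell_1,\dots,\ell_k$, there exist*

- *a subcode with $e_{\max}\le C_k(\epsilon+\theta)$, and*
- *a padded code with $e_{\max}\le C_k(\epsilon+\theta^2)$.*

*Here $C_k$ depends only on $k$.*

*Proof.* For $I\subseteq[k]$, let $T_I$ be the normalised partial trace of the error operator over the senders outside $I$. By Markov's inequality, $T_{\{i\}}$ is at most $2\epsilon$ on a subspace $A_i^0$ of dimension $d=2^{n-1}$. Let $T'$ be the compression of $T$ to $\bigotimes_iA_i^0$, and define $T'_I$ likewise. Positivity gives $\|T'_I\|\le2^k\epsilon$ for $|I|\le1$. For all $I$ we have $\|T_I'\|\le2$.

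Choose independent Haar isometries $M_i\otimes K_i\to A_i^0$ with $|M_i|=2^{n-\ell_i}$. Take $|K_i|=1$ for the subcode and $|K_i|=2^{\ell_i-1}$ for the padded code. The parameter $\alpha$ of Proposition 5.1 is then $\alpha_i=2^{1-\ell_i}$ or $\alpha_i=4^{1-\ell_i}$, respectively.

In both cases $d^{-1/4}\le\alpha_i\le1$. For positive $Z$ on $A_i^0\otimes B$ with $|B|\le d^{k-1}$, we have $r\le k$, and (2) yields
$$\mathbb E\|\mathcal V_i^\dagger(Z)\|\le Ck\,(\|\tau_iZ\|+\alpha_i\|Z\|).$$
Applying this to each sender in turn gives
$$\mathbb E\Big\|\Big(\bigotimes_i\mathcal V_i^\dagger\Big)(T')\Big\|\le(Ck)^k\sum_{I\subseteq[k]}\|T'_I\|\prod_{i\in I}\alpha_i\le C_k\Big(\epsilon+\max_{i\ne j}\alpha_i\alpha_j\Big).$$
Now apply Lemma 4.3. ∎

## 7. The Converse

**Theorem 7.1.** *Let $k\ge2$ and $0<\epsilon<1$, and let $n\ge8\log(k^2/\epsilon)$ be an integer. There is a QMAC with an $n$-qubit input for each sender that has the following properties.*

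1. *Identity encoders and a suitable decoder achieve $e_{\rm av}\le\epsilon$.*
2. *Consider any unassisted code with message dimensions $2^{n-\ell_i}$, where $0\le\ell_i\le n/8$. For every set $\mathcal M$ of disjoint pairs of senders,*
$$e_{\rm prod}\ge c\min\Big\{1,\ \epsilon+\sum_{\{i,j\}\in\mathcal M}4^{-\ell_i-\ell_j}\Big\}.$$
3. *If the encoders are isometries, the bound in item 2 holds with base $2$ in place of $4$.*

Taking a single pair shows that both bounds of Theorem 6.3 are optimal up to a factor depending on $k$.

Next take $\epsilon=\delta<c/2$ and use $\lfloor k/2\rfloor$ pairs. If all losses are at most $\ell\le n/8$, then error $2\delta$ requires $\lfloor k/2\rfloor16^{-\ell}\le2\delta/c$. Hence $\ell\ge\frac14\log(k/\delta)-O(1)$, which also holds when $\ell>n/8$. So the loss in Theorem 6.2 has the optimal order in both $k$ and $\delta$.

### 7.1 Bad Pairs and Heavy Symbols

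Put $d=2^n$ and $s=\lceil\log(k^2/\epsilon)\rceil$. Label the basis of each input by the field $\mathbb F_d$. Fix a linear surjection $\lambda:\mathbb F_d\to\mathbb F_2^s$ and a nonzero $v\in\mathbb F_2^s$. Call $(x,y)$ *bad* if $\lambda(xy)=v$. At most a fraction $2^{-s}$ of all pairs are bad.

The next lemma is the usual Hadamard matrix argument for two-source extractors [CG].

**Lemma 7.2.** *If $U,W\subseteq\mathbb F_d$ and $|U||W|>4^sd$, then $U\times W$ contains a bad pair.*

*Proof.* For $a\ne0$, the matrix with entries $(-1)^{a\cdot\lambda(xy)}$ has orthogonal rows and hence norm $\sqrt d$. The number of bad pairs in $U\times W$ is
$$2^{-s}\sum_{a\in\mathbb F_2^s}(-1)^{a\cdot v}\sum_{x\in U,\,y\in W}(-1)^{a\cdot\lambda(xy)}\ge2^{-s}|U||W|-\sqrt{d|U||W|}>0.\qquad∎$$

A decodable encoder can be steered towards many different symbols by the choice of message.

**Lemma 7.3 [Heavy Symbols].** *Let $\mathcal E$ be a channel from $\mathbb C^m$ to $\mathbb C^d$, and put $w_x=\|\mathcal E^\dagger(|x\rangle\langle x|)\|$. Every channel $\mathcal D$ from $\mathbb C^d$ to $\mathbb C^m$ satisfies*
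$$m\,F(\Phi,\mathcal D\mathcal E(\Phi))\le\sum_x\sqrt{w_x}.\tag{8}$$
*If this fidelity is at least $1/2$, then at least $m/4$ symbols have $w_x\ge(m/(4d))^2$. If $\mathcal E$ is an isometry, then at least $m/2$ symbols have $w_x\ge m/(2d)$.*

*Proof.* Let $E_a$ and $D_b$ be Kraus operators of $\mathcal E$ and $\mathcal D$. By the triangle inequality, the left side of (8) is
$$\Big(\sum_{a,b}|\operatorname{Tr}E_aD_b|^2\Big)^{1/2}\le\sum_x\Big(\sum_{a,b}|\langle x|E_aD_b|x\rangle|^2\Big)^{1/2}=\sum_x\langle x|\mathcal E\mathcal D(|x\rangle\langle x|)|x\rangle^{1/2}.$$
Each term on the right is at most $\sqrt{w_x}$, which proves (8).

Symbols with $\sqrt{w_x}<m/(4d)$ contribute at most $m/4$ to the sum, and every other symbol contributes at most $1$. This gives the first count. For an isometry $\sum_xw_x=m$, and the same reasoning gives the second. ∎

### 7.2 Proof of Theorem 7.1

**The channel.** Let $\Pi$ project onto the strings $(x_1,\dots,x_k)$ that contain no bad pair $(x_i,x_j)$ with $i<j$. With an orthogonal erasure symbol $\perp$, define
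$$\mathcal N(\rho)=\big(1-\tfrac\epsilon2\big)\Pi\rho\Pi+\operatorname{Tr}\Big[\big(\mathbb 1-(1-\tfrac\epsilon2)\Pi\big)\rho\Big]\,|{\perp}\rangle\langle{\perp}|.$$
We have $\tau(\Pi)\ge1-\binom k22^{-s}\ge1-\epsilon/2$. Use identity encoders, and let the decoder replace $\perp$ by $\pi$. The fidelity is at least $\sqrt{1-\epsilon/2}\,\tau(\Pi)\ge1-\epsilon$. This proves item 1.

**A bad input.** Take a code as in item 2, with message dimensions $m_i=2^{n-\ell_i}$. We may assume $e_{\rm prod}\le1/2$. Each encoder then meets the fidelity hypothesis of Lemma 7.3, with $\mathcal D$ simulating the other senders, the channel and the decoder.

So sender $i$ has a set $U_i$ of at least $m_i/4$ symbols of weight at least $\omega_i=4^{-\ell_i}/16$. For isometric encoders we may take $\omega_i=2^{-\ell_i}/2$. Since $n\ge16$ and $s<n/8+1$,
$$|U_i||U_j|\ge2^{7n/4-4}>4^sd.$$
By Lemma 7.2, for each $\{i,j\}\in\mathcal M$ we can choose a bad pair $(x_i,x_j)\in U_i\times U_j$.

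Let each sender's input be maximally entangled between a reference qubit and a two dimensional subspace of her message space. For a sender $i$ occurring in $\mathcal M$, let this subspace contain a top eigenvector of $\mathcal E_i^\dagger(|x_i\rangle\langle x_i|)$. A basis measurement of her channel input then gives $x_i$ with probability at least $\omega_i/2$.

The channel inputs are independent and $\Pi$ is diagonal. So the erasure probability $q$ satisfies
$$q\ge1-\Big(1-\frac\epsilon2\Big)\prod_{\{i,j\}\in\mathcal M}\Big(1-\frac{\omega_i\omega_j}4\Big)\ge\frac12\min\Big\{1,\ \frac\epsilon2+\sum_{\{i,j\}\in\mathcal M}\frac{\omega_i\omega_j}4\Big\}.$$

After an erasure, the decoded messages are in a product state with the references. Such a state has squared fidelity at most $1/2$ with our input. Hence $F^2\le1-q/2$, and $e_{\rm prod}\ge q/4$. This proves items 2 and 3. ∎

**Remark 7.4.** Take $k=2$ and the code in item 1, and restrict both senders to arbitrary subspaces of dimension $d/2$. The proof gives a pure product input, with no reference, that is erased with probability at least $1/16$. Its infidelity stays bounded away from zero as $\epsilon\to0$. This contradicts the estimate from [DH] quoted in the introduction. It also shows that the one-qubit expurgation of [BKN, KW] does not extend to two senders.

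## 8. Asymptotic IID Analysis

Isometric encoders are the quantum counterpart of deterministic encoders. The next theorem shows that Dueck's gap has no analogue for them.

**Theorem 8.1.** *For a finite dimensional memoryless channel with $k$ senders, every rate tuple achievable for unassisted entanglement transmission is achievable by unassisted codes with isometric encoders and $e_{\max}\to0$.*

*Proof.* Take codes of block length $n$ with $e_{\rm av}\to0$, and apply Theorem 6.2 with $\delta=1/n$. By (8), for large $n$ each message space has at most twice the dimension of its channel input. Restricting by at most one further qubit makes it no larger than the input. The resulting codes have $e_{\rm av}=\epsilon_n\to0$.

We now make the encoders isometric by a standard argument (compare [BKN]). Each $\mathcal E_i(\Phi^{A_iR_i})$ is a mixture of pure states, and squared fidelity with a pure target is linear. So some pure product input $\bigotimes_i\xi_i$ gives output fidelity at least $1-\epsilon_n$. Tracing out the outputs shows that $\prod_iF(\xi_i^{R_i},\pi^{R_i})\ge1-\epsilon_n$.

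By Uhlmann's theorem there are isometries $W_i$ with $\prod_i|\langle\xi_i|W_i|\Phi\rangle|\ge1-\epsilon_n$. The triangle inequality for $\arccos F$ shows that the encoders $W_i$ achieve fidelity at least $2(1-\epsilon_n)^2-1\ge1-4\epsilon_n$.

A second application of Theorem 6.2 gives isometric encoders with $e_{\max}\le4\epsilon_n+1/n$. Each sender has lost $O(\log(kn))$ qubits in total, so the rates are unchanged. ∎

## 9. Conclusion

One-shot inner bounds for entanglement transmission over the QMAC and QIC also hold for worst-case error, without public coins. The price is $O(\log(k/\delta))$ qubits per sender for an additional error $\delta$, and this order is optimal in general. We have not optimised the coefficients in Theorem 6.2. Our subspaces are Haar random, and we do not know whether stabiliser subspaces can also achieve a loss independent of the dimension.

## References

- [BKN] H. Barnum, E. Knill and M. A. Nielsen. On quantum fidelities and channel capacities. *IEEE Trans. Inf. Theory* 46, 2000.
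- [BLNH] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
- [Cai] N. Cai. The maximum error probability criterion, random encoder, and feedback, in multiple input channels. *Entropy* 16, 2014.
- [CG] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.
- [CNS] S. Chakraborty, A. Nema and P. Sen. Novel one-shot inner bounds for unassisted fully quantum channels via rate splitting. arXiv:2102.01766.
- [CW] P. Colomer and A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.
- [CY] B. Collins and W. Yuan. Operator norm bounds for multi-leg matrix tensors and applications to random matrix theory. arXiv:2603.27659.
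- [DH] M. Demianowicz and P. Horodecki. Aspects of multistation quantum information broadcasting. arXiv:quant-ph/0603112.
- [Due] G. Dueck. Maximal error capacity regions are smaller than average error capacity regions for multi-user channels. *Probl. Control Inf. Theory* 7, 1978.
- [HP] U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 1993.
- [KW] D. Kretschmann and R. F. Werner. Tema con variazioni: quantum channel capacity. *New J. Phys.* 6, 2004.
- [MP] M. B. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press, 1981.
- [Sen] P. Sen. Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping. arXiv:2410.17893.
- [YDH] J. Yard, I. Devetak and P. Hayden. Capacity theorems for quantum multiple access channels: classical-quantum and quantum-quantum capacity regions. arXiv:quant-ph/0501045.

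## A. Appendix

**Proposition A.1.** *Fix $0<\epsilon<1/2$. For all large $n$ there is a classical MAC with two $n$-bit inputs on which uncoded transmission has average error at most $2\epsilon$, and for which the following holds. Any code with $m$ messages per sender and maximal error at most $1/8$ has*

- *$m\le2n/\epsilon+1$ if its encoders are deterministic;*
- *$m\le C\,2^n\sqrt{\log(1/\epsilon)/n}$ if its encoders are privately randomised.*

*Proof.* Put $d=2^n$ and $g=\lfloor\sqrt{n/(2\log(1/\epsilon))}\rfloor$. Declare each input pair bad independently with probability $\epsilon$. The channel erases bad pairs and transmits all other pairs perfectly. With probability tending to one, the following three properties hold.

1. At most a fraction $2\epsilon$ of the pairs are bad.
2. Every $u\times u$ rectangle with $u=\lceil2n/\epsilon\rceil$ contains a bad pair. The failure probability is at most $d^{2u}e^{-\epsilon u^2}$.
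3. Take any two families, each consisting of at least $d/g$ disjoint nonempty sets of size at most $g$. Then some product $U\times W$ of their members is entirely bad. Indeed, these products are independently entirely bad with probability at least $\epsilon^{g^2}\ge d^{-1/2}$. So the failure probability is at most $(d+1)^{2d}e^{-d^{3/2}/g^2}$.

Fix such a channel and a code. After an erasure, at most one message pair is output with probability greater than $1/2$. We set aside Alice's message in that pair, if it exists. For all remaining pairs, an erasure causes an error with probability at least $1/2$.

Deterministic encoders must be injective, so property 2 gives $m-1<2n/\epsilon$.

For randomised encoders, suppose that $m\ge6d/g$. A uniform message of Alice can be guessed from her channel input with error at most $1/8$, by simulating Bob, the channel and the decoder. An optimal guess is deterministic. It gives disjoint sets $U_a$ such that message $a$ is encoded into $U_a$ with average probability at least $7/8$.

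For at least $m/2$ messages this probability is at least $3/4$, and fewer than $d/g$ of the sets are larger than $g$. After excluding the message set aside, at least $d/g$ messages have both a small set and probability at least $3/4$. The same holds for Bob.

By property 3, some remaining message pair is erased with probability at least $9/16$. Its error is at least $9/32>1/8$, a contradiction. Hence $m<6d/g$. ∎
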